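# Sharp Discretization Error Estimates for Carleman Operators with Unbounded Kernel

Claude

*Autonomous unpublished manuscript*

We consider Tikhonov regularization for an arbitrary bounded Carleman operator discretized at random points. The associated reproducing kernel may be unbounded and may have infinite trace. We prove an error estimate that needs no assumption on this kernel. For every prescribed tail of its diagonal, we then find all convergent a priori parameter choices and the minimax rate under source and capacity conditions. If the trace is only known to be finite, no method is always convergent.

*Keywords:* Carleman operators; Tikhonov regularization; random discretization; minimax rates.

*Mathematics Subject Classification:* 65J20, 62G08, 47G10

## 1. Introduction

Consider the equation $Af=g$, where $A$ maps a Hilbert space $\mathcal H$ boundedly into $L^2(X,\rho_X)$. It can be discretized by sampling whenever $A$ is a *Carleman operator* [2], that is,

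$$(Af)(x)=\langle f,\gamma_x\rangle \tag{1.1}$$

for a measurable map $\gamma:X\to\mathcal H$. Given independent examples $\mathbf z=((x_i,y_i))_{i\le n}$ with $\mathbb E[y_i\mid x_i]=g(x_i)$, the discrete Tikhonov solution is

$$f_{\mathbf z}^\lambda=\operatorname*{argmin}_{f\in\mathcal H}\Big(\frac1n\sum_{i=1}^n(\langle f,\gamma_{x_i}\rangle-y_i)^2+\lambda\|f\|^2\Big). \tag{1.2}$$

De Vito, Rosasco and Caponnetto [1] used this framework to treat integral equations and learning from examples together. They measure the discretization by two numbers, one of which is $\|T_n-A^*A\|$, where $T_n=\frac1n\sum_i\gamma_{x_i}\otimes\gamma_{x_i}$. Their definition of a Carleman operator requires the kernel diagonal

$$K(x)=\|\gamma_x\|^2$$

to be bounded. The classical definition does not, and the requirement excludes simple integral equations. The Poisson integral on the disc is a compact Carleman operator with $\mathbb EK=\infty$. The averaging operator $f\mapsto x^{-1}\int_0^xf$ on $L^2(0,1)$ is a Carleman operator that is not compact, so $\|T_n-A^*A\|$ cannot even tend to zero.

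We ask what remains of the theory for the whole Carleman class, and what takes the place of $\sup K$. The answer is the sequence of expected maxima $\mathbb E\max_{i\le n}K(x_i)$. More precisely, we prove the following.

1. For fixed $\lambda$ the discretization always converges, with an explicit estimate.
2. A sequence $\lambda_n$ gives a convergent method for all problems with a given tail of $K$ if and only if $\lambda_n\to0$ and the expected maximum is $O(n\lambda_n)$.
3. No estimator converges for all problems with $\mathbb EK<\infty$.
4. For every integrable tail, one equation in the expected maxima gives the minimax rate up to constants, and (1.2) attains it.

The last result shows that boundedness of $K$ is necessary for the fast rates of [4]. For the capacity-independent rates of [3], the exact condition is $\mathbb EK^2<\infty$. As in [1], the target is the least-squares solution, and $g$ need not belong to the closure of the range of $A$.

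The optimal rates in [4,5,6,7] are proved for bounded kernels, as is their extension to heavy-tailed outputs [8]. Kernels of finite trace are treated in [9] for exact data, with a suitably changed sampling density. Unbounded inputs are allowed in [10,11] under fourth-moment conditions. The minimax theory of [12] covers general designs for correctly specified linear models. None of these settings contains ours. Closer comparisons follow the statements.

Section 2 fixes the setting. Section 3 contains the general estimate and the results on convergence. Section 4 determines the optimal rates.

## 2. Carleman Operators and Random Discretization

Throughout, $\mathcal H$ is a real Hilbert space with orthonormal basis $e_0,e_1,\dots$, and $f_j=\langle f,e_j\rangle$. We use the following objects.

- A **problem** consists of a probability measure $\rho$ on $X\times\mathbb R$ with $\mathbb Ey^2<\infty$, and a measurable map $\gamma$ for which (1.1) defines a bounded operator into $L^2(X,\rho_X)$. We put $g(x)=\mathbb E[y\mid x]$, $T=A^*A$ and $L=AA^*$. The projection onto the closure of the range of $A$ is $P$. The generalized solution, when it exists, is $f^\dagger$.

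- The **regularized solution** is $f^\lambda=(T+\lambda)^{-1}A^*g$. We compare it with $f_{\mathbf z}^\lambda$ in the norm $\|f\|_\lambda^2=\|Af\|^2+\lambda\|f\|^2$, which controls both the residual and the reconstruction error.

- The **source set** $\Omega_{r,R}$ consists of all $g$ with $Pg=L^r\phi$ and $\|\phi\|\le R$. For such $g$, by [1, Prop. 3.2],
$$\|Af^\lambda-Pg\|\le R\lambda^r\quad(0<r\le1),\qquad \|f^\lambda-f^\dagger\|\le R\lambda^{r-1/2}\quad(\tfrac12<r\le\tfrac32). \tag{2.1}$$

- The **pointwise misfit** and the **leverage** are
$$\varepsilon_\lambda(x,y)=y-\langle f^\lambda,\gamma_x\rangle,\qquad \ell_\lambda(x)=\langle(T+\lambda)^{-1}\gamma_x,\gamma_x\rangle .$$
We have $\lambda\ell_\lambda\le K$, and $\mathbb E\ell_\lambda=\operatorname{tr}T(T+\lambda)^{-1}=:\mathcal N(\lambda)$ is the effective dimension, possibly infinite.

- An **estimator** is a sequence of measurable $\mathcal H$-valued functions $\hat f_n$ of $((\gamma_{x_i},y_i))_{i\le n}$. It is *consistent* for a problem if $\|A\hat f_n-Pg\|\to0$ in probability.

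- An **envelope** is a nonincreasing function $k:(0,1)\to[0,\infty)$, not identically zero. A problem *has envelope $k$* if $K$ is stochastically dominated by $k(U)$, where $U$ is uniform on $(0,1)$. We set
$$\tau_m=\int_0^{1/m}k(u)\,du,\qquad \kappa_m=m\tau_m .$$

The expected maximum of $m$ independent copies of $k(U)$ equals $\int_0^1k(u)m(1-u)^{m-1}du$, which lies between $(1-e^{-1})\kappa_m$ and $\kappa_m$.

Suppose $k$ is integrable. Then $\tau_m$ decreases to zero, $\kappa_m$ increases to $\sup k$, and $\kappa_{m+1}-\kappa_m\le\tau_m$. Since $\kappa_m$ is the average of $k$ over $(0,1/m)$, every problem with envelope $k$ satisfies

$$\rho_X(K>\kappa_m)\le\frac1m,\qquad \mathbb E[K1_{K>\kappa_m}]\le\tau_m . \tag{2.2}$$

For an individual operator we use the finer quantity

$$\theta_n=\min_{s\ge0}\Big(\frac sn+\|1_{K>s}A\|^2\Big), \tag{2.3}$$

where the minimum exists by lower semicontinuity. The inequality $\|A\|^2\le s+\|1_{K>s}A\|^2$ and the choices $s=0$ and $s=\kappa_n$ give

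$$\|A\|^2/n\le\theta_n\le\min\{\|A\|^2,2\tau_n\}. \tag{2.4}$$

Moreover, $\theta_n\to0$ if and only if $A$ is compact. Indeed, $1_{K\le s}A$ is Hilbert–Schmidt, and multiplication by $1_{K>s}$ tends strongly to zero as $s\to\infty$.

## 3. Error Estimates for an Arbitrary Carleman Operator

We first bound the discretization error, and then use the bound to study the choice of $\lambda$.

### 3.1. *The Basic Estimate*

**Theorem 3.1.** *Consider any problem and any $\lambda>0$, and put $\vartheta=1+\theta_n/\lambda$. If $n\ge4\vartheta$, then*

$$\mathbb E\|f_{\mathbf z}^\lambda-f^\lambda\|_\lambda^2\le C\vartheta^5\,W,\qquad W=\mathbb E\big[\varepsilon_\lambda^2\min\{1,\ell_\lambda/n\}\big], \tag{3.1}$$

*where $C$ is an absolute constant.*

The right-hand side is always finite and contains no logarithm. The proof uses the leave-one-out method, which Zhang [13] applied to kernel regression. Mourtada and Rosasco [14] used it to obtain logarithm-free bounds for bounded kernels and correctly specified models, with $1+\sup K/(n\lambda)$ in the role of $\vartheta$. The product of squared misfit and leverage is central in the analyses of misspecified ridge regression in [15,16], which assume bounded leverage or bounded inputs.

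In place of the norm convergence of $T_n$ we use a one-sided bound on the mean resolvent. The duality argument behind it is familiar from kernel quadrature [17].

**Proposition 3.1.** *For all $v\in\mathcal H$,*

$$\mathbb E\langle(T_n+\lambda)^{-1}v,v\rangle\le\vartheta\,\langle(T+\lambda)^{-1}v,v\rangle .$$

**Proof.** Let $s$ attain the minimum in (2.3), and put $S=\{K\le s\}$, $T_S=A^*1_SA$ and $T_{S^c}=T-T_S$. For any real numbers $c_i$,

$$
\begin{aligned}
\langle(T_n+\lambda)^{-1}v,v\rangle&=\sup_f\Big(2\langle v,f\rangle-\frac1n\sum_i\langle f,\gamma_{x_i}\rangle^2-\lambda\|f\|^2\Big)\\
&\le\frac1n\sum_ic_i^2+\frac1\lambda\Big\|v-\frac1n\sum_ic_i\gamma_{x_i}\Big\|^2 .
\end{aligned}
$$

Take $w=(T+\lambda)^{-1}v$ and $c_i=1_S(x_i)\langle w,\gamma_{x_i}\rangle$. The vectors $c_i\gamma_{x_i}$ are independent, with mean $T_Sw$ and second moment at most $s\langle T_Sw,w\rangle$. The expectation of the right-hand side is therefore at most

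$$\Big(1+\frac s{n\lambda}\Big)\langle T_Sw,w\rangle+\frac1\lambda\|(T_{S^c}+\lambda)w\|^2\le\vartheta\langle T_Sw,w\rangle+\vartheta\langle(T_{S^c}+\lambda)w,w\rangle=\vartheta\langle v,w\rangle .\qquad\square$$

**Proof of Theorem 3.1.** Keep $s$ and $S$ as above. Add an independent example $(x_0,y_0)$ and write $\gamma_0=\gamma_{x_0}$, $f=f^\lambda$ and $\varepsilon=\varepsilon_\lambda(x_0,y_0)$. Let $\tilde f$ minimize $\sum_{i=0}^n(\langle\cdot,\gamma_{x_i}\rangle-y_i)^2+n\lambda\|\cdot\|^2$. Put

$$h=f_{\mathbf z}^\lambda-f,\quad\tilde h=\tilde f-f,\quad u=\langle h,\gamma_0\rangle,\quad\tilde u=\langle\tilde h,\gamma_0\rangle,$$

$$G=(nT_n+n\lambda)^{-1},\qquad q=\langle G\gamma_0,\gamma_0\rangle,\qquad H=\frac q{1+q}.$$

The Sherman–Morrison formula gives

$$\tilde h-h=\frac{\varepsilon-u}{1+q}\,G\gamma_0,\qquad\tilde u-u=H(\varepsilon-u). \tag{3.2}$$

Define nonnegative numbers $e,\tilde e,w,\Delta$ by

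$$e^2=\mathbb Eu^2+\lambda\mathbb E\|h\|^2,\quad\tilde e^2=\mathbb E\tilde u^2+\lambda\mathbb E\|\tilde h\|^2,\quad w^2=\vartheta W,\quad\Delta=e+w.$$

The left-hand side of (3.1) is $e^2$. It is finite because $A$ is bounded and $\lambda\|f_{\mathbf z}^\lambda\|^2\le\frac1n\sum_iy_i^2$.

*Step 1: three preliminary bounds.* Proposition 3.1, applied conditionally on $(x_0,y_0)$, and the inequality $H\le\min\{1,q\}$ give $\mathbb E[H\varepsilon^2]\le w^2$. Hence $Z=\sqrt H(\varepsilon-u)$ satisfies $\mathbb EZ^2\le\Delta^2$.

Next, the normal equation for $f$ reads

$$\mathbb E[\varepsilon\langle v,\gamma_0\rangle]=\lambda\langle f,v\rangle,\qquad v\in\mathcal H. \tag{3.3}$$

On $\{\ell_\lambda\le n\}$ use $|\langle v,\gamma_0\rangle|\le\sqrt{\ell_\lambda}\,\|v\|_\lambda$, and on its complement use the Cauchy–Schwarz inequality in $L^2$. This yields $\lambda|\langle f,v\rangle|\le\sqrt{2nW}\|v\|_\lambda$, that is, $\lambda^2\langle(T+\lambda)^{-1}f,f\rangle\le2nW$. With Proposition 3.1 we obtain

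$$\lambda\,\mathbb E|\langle f,h\rangle|\le\sqrt{2n}\,we,\qquad\lambda^2\,\mathbb E\langle Gf,f\rangle\le2w^2. \tag{3.4}$$

Finally, (3.2) and $\|G\|\le1/(n\lambda)$ give

$$|\langle f,\tilde h-h\rangle|\le\langle Gf,f\rangle^{1/2}|Z|,\qquad\lambda\|\tilde h-h\|^2\le Z^2/n. \tag{3.5}$$

By (3.2) and (3.5), $\tilde e$ is finite as well.

*Step 2: a bound on $\tilde e$.* Take the scalar product of the normal equation for $\tilde f$ with $\tilde h$. Since the $n+1$ examples are exchangeable,

$$(n+1)\,\mathbb E[(\varepsilon-\tilde u)\tilde u]=n\lambda\,\mathbb E\langle f+\tilde h,\tilde h\rangle .$$

The vector $h$ is independent of $(x_0,y_0)$, so $\mathbb E[\varepsilon u]=\lambda\mathbb E\langle f,h\rangle$ by (3.3). It follows that

$$\tilde e^2\le\frac{n+1}n\,\mathbb E[\varepsilon(\tilde u-u)]+\frac\lambda n\,\mathbb E\langle f,h\rangle-\lambda\,\mathbb E\langle f,\tilde h-h\rangle .$$

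Here $\varepsilon(\tilde u-u)=\sqrt H\varepsilon Z$. By Step 1 the three terms are at most $2w\Delta$, $\sqrt2w\Delta$ and $\sqrt2w\Delta$. Thus $\tilde e^2\le5w\Delta$.

*Step 3: return to $e$.* By (3.2), $u=(1+q)(\tilde u-H\varepsilon)$, and $1+q\le\vartheta$ when $x_0\in S$. By independence, $\mathbb E[1_{S^c}(x_0)u^2]\le\|1_{S^c}A\|^2\,\mathbb E\|h\|^2$. Therefore, using (3.5),

$$e\le\big(\mathbb E[1_S(x_0)u^2]\big)^{1/2}+\big(\vartheta\lambda\,\mathbb E\|h\|^2\big)^{1/2}\le\vartheta(\tilde e+w)+\sqrt\vartheta\Big(\tilde e+\frac\Delta{\sqrt n}\Big).$$

Since $n\ge4\vartheta$ and $w\le\Delta$, we get $\Delta\le4\vartheta(\tilde e+w)\le13\vartheta\sqrt{w\Delta}$. Hence $e\le\Delta\le169\,\vartheta^2w$. $\square$

### 3.2. *Choice of the Regularization Parameter*

**Corollary 3.1.** *For every problem the following statements hold.*

*(a) For fixed $\lambda>0$, $\mathbb E\|f_{\mathbf z}^\lambda-f^\lambda\|_\lambda^2\to0$.*

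*(b) If $\lambda_n\to0$ and $\theta_n=O(\lambda_n)$, then $\mathbb E\|Af_{\mathbf z}^{\lambda_n}-Pg\|^2\to0$. In particular, every compact Carleman operator admits one parameter sequence that works for all data.*

Qualitative statements of type (a) are known from the theory of epi-convergence [18].

**Proof.** In both cases $\vartheta$ stays bounded, and (a) follows by dominated convergence.

For (b) we may assume $A\ne0$, so that $\inf_n n\lambda_n>0$ by (2.4). Almost every $\gamma_x$ is orthogonal to $\ker A$, so $\lambda\ell_\lambda(x)\to0$ as $\lambda\to0$. Hence $\ell_{\lambda_n}/n\to0$ almost everywhere. Now

$$W\le2\,\mathbb E\big[(y-Pg)^2\min\{1,\ell_\lambda/n\}\big]+2\|Af^\lambda-Pg\|^2, \tag{3.6}$$

and both terms tend to zero for $\lambda=\lambda_n$. $\square$

The next two theorems show that, in terms of the tail of $K$, nothing more is true.

**Theorem 3.2.** *Let $k$ be an envelope and let $\lambda_n>0$. The estimator $f_{\mathbf z}^{\lambda_n}$ is consistent for every problem with envelope $k$ if and only if*

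$$\lambda_n\to0\qquad\text{and}\qquad\tau_n=O(\lambda_n).$$

**Theorem 3.3.** *Let $k$ be a nonintegrable envelope. Suppose that an estimator is consistent for all problems with envelope $k$ in which $K$ and $y$ are bounded. Then its residual tends to infinity in probability, along a subsequence, for some problem with envelope $k$ such that $\mathbb EK<\infty$, $|y|\le1$ and $g$ satisfies source conditions of every order.*

*In particular, no estimator is consistent for all Hilbert–Schmidt operators.*

For bounded $k$ the second condition in Theorem 3.2 becomes $\liminf n\lambda_n>0$. This is slightly weaker than the sufficient condition $n\lambda_n\to\infty$ that follows from [13].

Theorem 3.3 covers every data-dependent choice of $\lambda$, and so resembles Bakushinskii's veto [19]. Rare large inputs are known to rule out *uniform* finite-sample bounds for linear predictors [20,21]. We use the same mechanism at infinitely many scales to obtain divergence for one fixed problem.

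Both proofs use the following family. Fix $p,k_0>0$ with $k\ge k_0$ on $(0,p)$. Let $x=(u,j,\iota)$ have independent coordinates, where $u$ is uniform on $(0,1)$, each $j\ge1$ has probability $2^{-j}$, and $\iota$ is uniform on $\{0,1\}$. Given numbers $0<s_j\le\sqrt{k_0}$ and intervals $E_j$ with $\int_{E_j}k\le1$, set $y=\iota$ and

$$\gamma_x=\begin{cases}s_je_j&\text{if }\iota=1,\ u<p,\\ \sqrt{k(u)}\,e_j&\text{if }\iota=0,\ u\in E_j,\\0&\text{otherwise.}\end{cases} \tag{3.7}$$

We call points of the first two kinds *regular points* and *outliers* of type $j$. The problem has envelope $k$, and $\mathbb EK<\infty$. Put $p_j=2^{-j-1}p$ and $t_j=2^{-j-1}\int_{E_j}k$. The functions $Ae_j$ are orthogonal, and

$$\|Ae_j\|^2=p_js_j^2+t_j,\qquad Pg=\sum_j\frac{p_js_j}{p_js_j^2+t_j}\,Ae_j. \tag{3.8}$$

Since $\|Pg\|\le1$, every $f\in\mathcal H$ satisfies

$$\|Af-Pg\|\ge\sqrt{t_j}\,|f_j|-1. \tag{3.9}$$

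**Proof of Theorem 3.2.** Sufficiency follows from Corollary 3.1 and (2.4).

For necessity, let $\hat p_j$ be the sample frequency of regular points of type $j$. If the sample contains no outlier of type $j$, then

$$(f_{\mathbf z}^\lambda)_j=\frac{\hat p_js_j}{\hat p_js_j^2+\lambda}. \tag{3.10}$$

Taking all $E_j$ empty and comparing with (3.8), we see that $\lambda_n\to0$ is necessary.

Suppose that $\lambda_n\to0$ and that $\tau_n/\lambda_n$ is not bounded. Choose $n_1<n_2<\cdots$ such that

$$\lambda_{n_j}\le k_0,\qquad n_jp_j\ge j,\qquad p_j^2\,2^{-j-1}\min\{\tau_{n_j},1\}\ge j^2\lambda_{n_j}.$$

Take $s_j^2=\lambda_{n_j}$, and take $E_j\subset(0,1/n_j)$ with $\int_{E_j}k=\min\{\tau_{n_j},1\}$. With probability tending to one, a sample of size $n_j$ contains no outlier of type $j$ and has $\hat p_j\ge p_j/2$. In that case (3.10) is at least $p_j/(4s_j)$, so the residual is at least $j/4-1$ by (3.9). $\square$

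**Proof of Theorem 3.3.** Take $s_j=\sqrt{k_0}\,2^{-j^2}$. We choose $n_j$ and $E_j$ recursively.

Let $\Pi_j$ be problem (3.7) with the compact intervals $E_1,\dots,E_{j-1}$ already chosen and all later intervals empty. Its kernel is bounded, so consistency and (3.8) imply $(\hat f_n)_j\to1/s_j$ in probability under $\Pi_j$. Choose $n_j>n_{j-1}$ such that $(\hat f_{n_j})_j\ge1/(2s_j)$ with probability at least $1-2^{-j}$. Since $k$ is not integrable, there is a compact interval $E_j\subset(0,1/n_j)$ with $\int_{E_j}k=1$.

Let $\Pi$ be the problem with all these intervals. Its map $\gamma$ differs from that of $\Pi_j$ on a set of probability at most $\sum_{i\ge j}2^{-i-1}/n_i\le2^{-j}/n_j$. Hence, under $\Pi$, inequality (3.9) gives

$$\|A\hat f_{n_j}-Pg\|\ge\frac{2^{-(j+1)/2}}{2s_j}-1$$

with probability at least $1-2^{1-j}$. The right-hand side tends to infinity.

By (3.8), $0\le f^\dagger_j\le s_j$, while $\|Ae_j\|^2\ge2^{-j-1}$. Thus source conditions of every order hold. $\square$

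#### 3.2.1. *Recovering the boundary values of a harmonic function*

Theorem 3.1 also gives rates when the trace is infinite. Let $\mathcal H$ be $L^2$ of the unit circle with normalized measure, let $\rho_X$ be uniform on the disc, and let $A$ be the Poisson integral. Then

$$K(x)=\frac{1+|x|^2}{1-|x|^2},$$

and $\mathcal N(\lambda)=\infty$ for every $\lambda$.

The set $\{K>s\}$ is an annulus of measure at most $2/s$, and the mean of $(Af)^2$ on each centred circle is at most $\|f\|^2$. Hence $\theta_n=O(n^{-1/2})$. Also $\mathbb E\min\{1,K/(n\lambda)\}=O(\log(n\lambda)/(n\lambda))$ for $n\lambda\ge2$.

Suppose $y=Af^\dagger(x)+\xi$, where $\xi$ is conditionally centred with bounded variance, and $g\in\Omega_{r,R}$ with $\frac12\le r\le1$. For $\lambda=(\log n/n)^{1/(2r+1)}$, inequalities (2.1), (3.1) and (3.6) give

$$\mathbb E\|Af_{\mathbf z}^\lambda-g\|^2=O\Big((\log n/n)^{\frac{2r}{2r+1}}\Big).$$

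## 4. Optimal Rates for a Prescribed Envelope

We now fix an integrable envelope $k$ and numbers $0<r\le\frac32$, $0<\alpha\le1$ and $M,R,Q>0$. Let $\mathcal P$ be the class of problems with envelope $k$ such that

$$|y|\le M,\qquad g\in\Omega_{r,R},\qquad\mathcal N(\lambda)\le Q\lambda^{-\alpha}\quad\text{for all }\lambda>0.$$

The last condition is automatic if $\alpha=1$ and $Q\ge\tau_1$. Constants in this section may depend on $k,r,\alpha,M,R,Q$, but not on $n$ or on the problem.

### 4.1. *The Minimax Rate*

Put $\beta=\min\{2,2r+1\}$ and

$$V_n(a)=\begin{cases}\displaystyle\sum_{m\le n}\min\{\tau_m,a\}^2&\text{if }r\ge\frac12,\\[3mm]\displaystyle\max_{m\le n}\ m\min\{\tau_m,a\}^{2r+1}&\text{if }r<\frac12.\end{cases}$$

Since $V_n(a)/a^\beta$ is nonincreasing, the function $V_n(\lambda^{1-\alpha})/\lambda^{2r+1}$ decreases strictly and continuously from $\infty$ to $0$. We can therefore define $\lambda_n$ as the unique positive solution of

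$$n\lambda^{2r+1}=V_n(\lambda^{1-\alpha}). \tag{4.1}$$

**Theorem 4.1.** *(a) For every $\eta\in(0,1)$ there are $C_\eta$ and $n_\eta$ such that, for $n\ge n_\eta$ and every problem in $\mathcal P$, with probability at least $1-\eta$,*

$$\|Af_{\mathbf z}^{\lambda_n}-Pg\|\le C_\eta\lambda_n^{r}\quad\text{if }r\le1,\qquad\|f_{\mathbf z}^{\lambda_n}-f^\dagger\|\le C_\eta\lambda_n^{r-1/2}\quad\text{if }r>\tfrac12 .$$

*(b) There is $c>0$ such that, for all large $n$ and every estimator, some problem in $\mathcal P$ satisfies, with probability at least $1/7$,*

$$\|A\hat f_n-Pg\|\ge c\lambda_n^r\qquad\text{and}\qquad\|\hat f_n-f^\dagger\|\ge c\lambda_n^{r-1/2}.$$

The problems used in (b) have exact data $y=g(x)$ and, for each $n$, share the same $\gamma$ and $g$. Only $\rho_X$ varies. The lower bound is thus due to discretization alone.

We record some consequences of (4.1). Since $V_n\le\sum_{m\le n}\tau_m^\beta=o(n)$, we have $\lambda_n\to0$. If $\tau_n\le1$, then $V_n(\tau_n^{1-\alpha})\ge n\tau_n^\beta\ge n\tau_n^{2r+1}$, so $\lambda_n\ge\tau_n$. From now on $n$ is large, and we write

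$$\lambda=\lambda_n,\qquad a=\min\{\lambda^{1-\alpha},\tau_1\},\qquad V=V_n(a)=n\lambda^{2r+1}.$$

Then $\tau_n\le\lambda\le a\le1$. Let $m_0\le n$ be the first index with $\tau_{m_0}\le a$. Because $\kappa_m$ is nondecreasing, $\tau_{m_0}\ge a/2$. Hence

$$n\tau_n^\beta\le V,\qquad\kappa_{m_0}a^{\beta-1}\le2m_0\tau_{m_0}^\beta\le2V. \tag{4.2}$$

We shall also use Hardy's inequality. If $\varphi\ge0$ and $\Phi(u)=\int_0^u\varphi$, then

$$\sum_{m\ge1}\Phi(1/m)^2\le\int_0^\infty\frac{\Phi(u)^2}{u^2}\,du\le4\int_0^\infty\varphi^2. \tag{4.3}$$

#### 4.1.1. *Comparison with the rates for bounded kernels*

Let $k(u)=u^{-1/p}$ with $1<p\le\infty$, and let $p'$ be the conjugate exponent. Then $\tau_m\asymp m^{-1/p'}$, and (4.1) gives the following values.

| Range | Order of $\lambda_n$ |
|---|---|
| $p'<\beta$ | $n^{-1/(2r+1-(1-\alpha)(\beta-p'))}$ |
| $p'=\beta$, $r\ge\frac12$ | $(\log n/n)^{1/(2r+1)}$ |
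| $p'=\beta$, $r<\frac12$ | $n^{-1/(2r+1)}$ |
| $p'>\beta$ | $n^{-\beta/(p'(2r+1))}$ |

For $p=\infty$ and $\frac12\le r\le1$ we recover the residual rate $n^{-r/(2r+\alpha)}$ of [4,5]. The next result says exactly when the familiar rates survive.

**Corollary 4.1.** *(a) If $\alpha<1$ and $r\ge\frac12$, then $\lambda_n\asymp n^{-1/(2r+\alpha)}$ if and only if $k$ is bounded.*

*(b) If $\alpha=1$ and $r\ge\frac12$, then $\lambda_n\asymp n^{-1/(2r+1)}$ if and only if $\int_0^1k^2<\infty$.*

*(c) If $\alpha=1$ and $r<\frac12$, then $\lambda_n\asymp n^{-1/(2r+1)}$ if and only if $k(u)=O(u^{-2r/(2r+1)})$.*

**Proof.** In (a), a bounded envelope has $\tau_m\asymp1/m$, so $V\asymp a$. For an unbounded one, $a\to0$ forces $m_0\to\infty$, and (4.2) gives $n\lambda_n^{2r+\alpha}\ge\kappa_{m_0}/2\to\infty$.

In (b) and (c) the stated order holds exactly when $V_n(1)$ is bounded. This means $\sum_m\tau_m^2<\infty$ and $\tau_m=O(m^{-1/(2r+1)})$, respectively. The conditions on $k$ are sufficient by (4.3) and by integration. They are necessary because $\tau_m\ge k(1/m)/m$. $\square$

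The theorem is informative even in the bounded setting of [1]. For $r<\frac12$ it gives the minimax residual rate

$$n^{-r/(1+2r\alpha)}.$$

When $\alpha<1$, this is slower than the rate $n^{-r/(2r+\alpha)}$ known for $2r+\alpha>1$ [6,7]. Those results assume either $g=Pg$ or an additional condition on $g-Pg$. Theorem 4.1 shows that some such assumption is needed.

### 4.2. *The Upper Bound*

Although $y$ is bounded, the misfit $\varepsilon_\lambda$ need not be, and it can be large where the leverage is large. The following proposition measures this effect.

**Proposition 4.1.** *For a problem in $\mathcal P$, let $v=\lambda\ell_\lambda$. Then*

$$\mathbb E[\varepsilon_\lambda^21_{K>\kappa_n}]\le C\tau_n^{\beta-1},\qquad\mathbb E[\varepsilon_\lambda^2\min\{v,\kappa_n\}]\le CV. \tag{4.4}$$

**Proof.** We have $v\le K$ and $\mathbb Ev\le\min\{Q\lambda^{1-\alpha},\tau_1\}\le Ca$. With $h=Af^\lambda$, we also have $\varepsilon_\lambda^2\le2M^2+2h^2$.

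The constant term satisfies both bounds. Indeed, $1/n\le\tau_n^{\beta-1}/\tau_1$, and $a\le\kappa_{m_0}a^{\beta-1}/\tau_1\le CV$ by (4.2). It remains to treat $h^2$.

*The case $r\ge\frac12$.* Here $\|f^\lambda\|\le R\tau_1^{r-1/2}$, so $h^2\le CK$. The first bound follows from (2.2). For the second, use the pointwise inequality

$$K\min\{v,\kappa_n\}\le\kappa_{m_0}v+\kappa_{m_0}K1_{K>\kappa_{m_0}}+\sum_{m=m_0}^{n-1}(\kappa_{m+1}-\kappa_m)K1_{K>\kappa_m}.$$

By (2.2) and (4.2), the right-hand side has expectation at most $C\kappa_{m_0}a+\sum_{m=m_0}^{n-1}\tau_m^2\le CV$.

*The case $r<\frac12$.* We can write $h=L^r\phi_\lambda$ with $\|\phi_\lambda\|\le R$. Let $E$ be a set and $t>0$ a number with $\mathbb E[K1_E]\le t$. Since $\|1_EA\|^2\le t$,

$$\|1_Eh\|^2\le2\min_f\big(\|h-Af\|^2+t\|f\|^2\big)=2\big\langle t(L+t)^{-1}L^{2r}\phi_\lambda,\phi_\lambda\big\rangle. \tag{4.5}$$

This is at most $2R^2t^{2r}$, which proves the first bound.

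For the second, we claim that

$$\mathbb E[K1_{v>s}]\le C_0(V/s)^{1/(2r)},\qquad0<s\le\kappa_n. \tag{4.6}$$

If $s\le\kappa_{m_0}$, then (2.2) and Markov's inequality bound the left-hand side by

$$\kappa_{m_0}\frac{Ca}s+\tau_{m_0}\le C'a\Big(\frac{\kappa_{m_0}}s\Big)^{1/(2r)},$$

and (4.2) applies. If $\kappa_m\le s\le\kappa_{m+1}$ with $m_0\le m<n$, the left-hand side is at most $\tau_m\le(V/\kappa_m)^{1/(2r)}\le(2V/s)^{1/(2r)}$. This proves (4.6).

Now (4.5), (4.6) and the spectral theorem give

$$\mathbb E[h^2\min\{v,\kappa_n\}]=\int_0^{\kappa_n}\|1_{v>s}h\|^2ds\le2R^2\sup_{\mu>0}\int_0^\infty\frac{\mu^{2r}\,ds}{1+C_0^{-1}\mu(s/V)^{1/(2r)}}=CV.$$

The last integral converges because $2r<1$, and by scaling it does not depend on $\mu$. $\square$

**Proof of Theorem 4.1(a).** Let $S=\{K\le2\kappa_n/\eta\}$. By (2.2), $\rho_X(S^c)\le\eta/(2n)$. With probability at least $1-\eta/2$, the solution $f_{\mathbf z}^\lambda$ therefore coincides with the discrete solution of the truncated problem $\gamma'=1_S\gamma$. We mark the objects of that problem by primes, and write $f'$ for its regularized solution.

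We have $T'\le T$ and $\|T-T'\|\le\tau_n\le\lambda$. Hence

$$T'+\lambda\le T+\lambda\le2(T'+\lambda). \tag{4.7}$$

The two normal equations give $(T'+\lambda)(f'-f^\lambda)=-A^*1_{S^c}(g-Af^\lambda)$. By (4.4) and (4.2),

$$\|f'-f^\lambda\|_\lambda^2\le\frac{2\tau_n}\lambda\,\mathbb E[\varepsilon_\lambda^21_{S^c}]\le C\frac{\tau_n^\beta}\lambda\le C\lambda^{2r}. \tag{4.8}$$

By (4.7), $\lambda\ell'_\lambda\le2v1_S\le(4/\eta)\min\{v,\kappa_n\}$. On $S$ we have $\varepsilon'_\lambda=\varepsilon_\lambda-A(f'-f^\lambda)$. Consequently

$$W'\le\frac8{\eta n\lambda}\,\mathbb E[\varepsilon_\lambda^2\min\{v,\kappa_n\}]+2\|A(f'-f^\lambda)\|^2\le\frac C\eta\lambda^{2r}.$$

Also $\vartheta'\le1+2/\eta$. Apply Theorem 3.1 and Markov's inequality to the truncated problem. Together with (4.7) and (4.8), this gives $\|f_{\mathbf z}^\lambda-f^\lambda\|_\lambda\le C_\eta\lambda^r$ with probability at least $1-\eta$. The claim follows from (2.1). $\square$

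### 4.3. *The Lower Bound*

We cut the envelope into slices of integral $\lambda$ and assign one direction of $\mathcal H$ to each slice. On each slice we hide a small correlation between that direction and $e_0$. The signs of these correlations affect $f^\dagger$, but cannot be read reliably from the sample. The last step is Assouad's method [22].

**Proof of Theorem 4.1(b).** Take $n$ so large that also $k(1/n)>0$.

*Step 1: the slices.* If $r\ge\frac12$, put $t=a$ and $\sigma=1$. If $r<\frac12$, let $m_*$ attain the maximum defining $V$, and put $t=\sigma=\min\{\tau_{m_*},a\}$. In the latter case $m_*t^{2r+1}=n\lambda^{2r+1}$. In both cases, therefore, $\lambda\le t\le\sigma\le1$ and $t\le a$.

Let $d=\lfloor t/\lambda\rfloor$, so that $t/2\le d\lambda\le t$ and $d\le\lambda^{-\alpha}$. For $0\le j\le d$, let $u_j$ be the least solution of $\int_0^{u}k=j\lambda$, and put $I_j=(u_{j-1},u_j]$ for $j\ge1$. Each $I_j$ has length at least $1/n$, because $\lambda\ge\tau_n$ and $k$ is nonincreasing.

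Let $\bar k$ equal $\kappa_n$ on $(0,1/n]$, equal $k$ on $(1/n,u_d]$, and vanish afterwards. It is nonincreasing. Put

$$b_j=\int_{I_j}\bar k^2,\qquad b_0=0,\qquad b=\sum_{j=1}^db_j,\qquad\Phi(u)=\int_0^u\bar k .$$

For $m\le n$ we have $\Phi(1/m)=\min\{\tau_m,d\lambda\}\ge\frac12\min\{\tau_m,t\}$. If $r\ge\frac12$, inequality (4.3) gives $V\le16b$. If $r<\frac12$, the Cauchy–Schwarz inequality gives $m_*t^2\le4m_*\Phi(1/m_*)^2\le4b$. In both cases,

$$b\ge\sigma^{1-2r}V/16. \tag{4.9}$$

*Step 2: the perturbations.* On $I_j$ define

$$\psi=\frac{\bar k}{2\sqrt{n(b_j+b_{j-1})}},\qquad\text{and let}\qquad\zeta_j=\int_{I_j}k\psi=\frac{b_j}{2\sqrt{n(b_j+b_{j-1})}}.$$

We have $\bar k^2\le nb_1$ on $I_1$, and $\bar k^2\le nb_{j-1}$ on $I_j$ for $j\ge2$. Hence

$$0\le\psi\le\tfrac12,\qquad n\int_{I_j}\psi^2\le\tfrac14,\qquad\zeta_j\le\lambda/2. \tag{4.10}$$

By the Cauchy–Schwarz inequality, $b\le2\sqrt{2nb}\,|\zeta|$, so $|\zeta|^2\ge b/(8n)$. In view of (4.9), we may multiply $\psi$ by a factor at most one and arrange that

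$$|\zeta|^2=\sigma^{1-2r}\lambda^{2r+1}/128. \tag{4.11}$$

*Step 3: the problems.* Let $X=(0,1)\times\{-1,0,1\}$, with points $x=(u,\iota)$. For $\omega\in\{\pm1\}^d$ define $\rho_X^\omega$ as follows. The variable $u$ is uniform. Given $u$, the value $\iota=0$ has probability $\frac12$. The values $\iota=\pm1$ have probabilities $(1\pm\omega_j\psi(u))/4$ if $u\in I_j$, and $\frac14$ each if $u>u_d$.

With small constants $c_1,c_2>0$, put $y=c_2\sigma^r1_{\iota=0}$ and

$$\gamma_x=c_1\sqrt{2k(u)}\cdot\begin{cases}\sqrt\sigma\,e_0&\text{if }\iota=0,\\e_0+\iota e_j&\text{if }\iota\ne0,\ u\in I_j,\\0&\text{otherwise.}\end{cases}$$

On the span of $e_0,\dots,e_d$,

$$T=c_1^2\begin{pmatrix}\sigma_0&z^{\mathsf T}\\z&\lambda I\end{pmatrix},\qquad\sigma_0=\sigma\tau_1+d\lambda\asymp\sigma,\qquad z_j=\omega_j\zeta_j,$$

and $A^*g=c_1c_2\sigma^{r+1/2}\big(\int_0^1\sqrt{k/2}\big)e_0$.

If $c_1\le\frac12$, the problem has envelope $k$. For every $\mu>0$ we have $\mathcal N(\mu)\le\mu^{-\alpha}\operatorname{tr}T^\alpha$, and concavity gives

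$$\operatorname{tr}T^\alpha\le c_1^{2\alpha}(\sigma_0^\alpha+d\lambda^\alpha)\le c_1^{2\alpha}\big((\tau_1+1)^\alpha+1\big).$$

Fix $c_1\le\frac12$ so that this is at most $Q$.

Let $D=\operatorname{diag}(\sigma_0,\lambda,\dots,\lambda)$. By (4.10), $|\zeta|^2\le d\lambda^2/4\le\sigma_0\lambda/4$. Therefore

$$\tfrac12D\le c_1^{-2}T\le\tfrac32D. \tag{4.12}$$

Solving $Tf^\dagger=A^*g$ gives

$$f^\dagger=f_0\Big(e_0-\frac1\lambda\sum_{j=1}^d\omega_j\zeta_je_j\Big),\qquad f_0\asymp c_2\sigma^{r-1/2}, \tag{4.13}$$

where $f_0>0$ does not depend on $\omega$.

It remains to check the source condition. We claim that $T^{1-2r}\le CD^{1-2r}$. For $r<\frac12$ this follows from (4.12) and the Löwner–Heinz inequality. For $r\ge\frac12$, equation (4.11) gives $\|c_1^{-2}T-D\|=|\zeta|\le\lambda/2$. Since $D\ge\lambda$, it follows that $c_1^{-4}T^2\ge D^2/4$. Inverting and applying the Löwner–Heinz inequality with exponent $r-\frac12\in[0,1]$ proves the claim.

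Thus $Pg=L^r\phi$ with

$$\|\phi\|^2=\|T^{1/2-r}f^\dagger\|^2\le Cf_0^2\big(\sigma^{1-2r}+\lambda^{-1-2r}|\zeta|^2\big)\le C'c_2^2 .$$

For a sufficiently small fixed $c_2\le M$, all $2^d$ problems belong to $\mathcal P$.

*Step 4: testing the signs.* If two sign vectors differ only at $j$, then by (4.10) the Kullback–Leibler divergence between the laws of the samples is

$$\frac n2\int_{I_j}\psi\log\frac{1+\psi}{1-\psi}\le2n\int_{I_j}\psi^2\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. If $\omega$ is uniformly distributed, every guess of $\omega_j$ is therefore wrong with probability at least $\frac14$.

Let $\hat\omega_j=1$ if $(\hat f_n)_j<0$, and $\hat\omega_j=-1$ otherwise. The variable $\Lambda=\sum_j\zeta_j^21_{\hat\omega_j\ne\omega_j}$ lies in $[0,|\zeta|^2]$ and has mean at least $|\zeta|^2/4$. Hence, for some fixed $\omega$, we have $\Lambda\ge|\zeta|^2/8$ with probability at least $1/7$. On this event, (4.11) and (4.13) give

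$$\sum_{j=1}^d\big((\hat f_n)_j-f^\dagger_j\big)^2\ge\frac{f_0^2|\zeta|^2}{8\lambda^2}\ge c\lambda^{2r-1}.$$

This is the bound for the reconstruction error. By (4.12), $\|A\hat f_n-Pg\|^2$ is at least $c_1^2\lambda/2$ times the same sum, which gives the bound for the residual. $\square$
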